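\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}

\newcommand{\OR}{\mathsf{OR}}
\newcommand{\XOR}{\mathsf{XOR}}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\LL}{\mathsf{L}}

\newenvironment{pnote}{\par\smallskip \small \noindent
$\blacktriangleright$}{\hfill$\blacktriangleleft$\par\smallskip}

\begin{document}
\title{A short proof of Sergeev's theorem on coverings
for Kronecker powers of symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
I.~S.~Sergeev~\cite{ser} proved that the depth-2 complexity of the $n$-th
Kronecker power of a symmetric boolean matrix is $O(\sigma^n(F))$, where
$\sigma(F)$ is the spectral weight of a compact covering $F$ of the matrix,
provided that a second, one-sided, covering compensates the imbalance of $F$
in a precise quantitative sense. We prove this theorem by a single induction
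with an explicit three-term potential. The bound is obtained in full, with no
$o(n)$ term in the exponent.
\end{abstract}

\section{Introduction}

We use the terminology of~\cite{ser}; the background can be found in~\cite{js}.

An $a\times b$ {\it rectangle} $R$ is a boolean matrix whose ones fill a
submatrix with $a\ge1$ rows and $b\ge1$ columns. Its {\it complexity},
{\it spectral weight} and {\it narrowness} are
\[ w(R)=a+b, \qquad \sigma(R)=\sqrt{ab}, \qquad \rho(R)=\max(a/b,\,b/a). \]
Let $\LL\in\{\SUM,\OR,\XOR\}$. A list $F$ of rectangles is an
{\it $\LL$-covering} of a boolean matrix $A$ if the rectangles add up to $A$;
the addition is, respectively, integer, boolean, or modulo~2. The quantities
$w(F)$ and $\sigma(F)$ are sums over the list. The least $w(F)$ over all
$\LL$-coverings of $A$ is the depth-2 complexity $\LL_2(A)$. This measure is
subadditive and invariant under transposition. We write $f\preceq g$ for
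$f=O(g)$, with a constant independent of $n$.

The Kronecker product distributes over each of the three additions, and it
multiplies the corresponding sides of rectangles. So a covering $F$ of $A$
produces a covering of $A^{\otimes n}$ of spectral weight $\sigma^n(F)$. Its
complexity may be exponentially larger, because the rectangles become narrow.
The problem is to bring the complexity down to $O(\sigma^n(F))$.

The known remedy is to build the covering factor by factor, and to choose the
covering of the next factor according to the shape of the current rectangle.
S.~Jukna and I.~S.~Sergeev~\cite{js} did this for the Kneser--Sierpinski
matrices, and J.~Alman, Y.~Guan and A.~Padaki~\cite{agp} turned it into a
general method. Sergeev~\cite{ser} extended its range for symmetric matrices
(Theorem~\ref{main} below). His proof sorts rectangles into classes by
narrowness, majorizes the distribution of weight among the classes, and
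estimates a second stage of the construction through multinomial coefficients
and entropy.

Later, J.~Alman and B.~Li~\cite{al} determined the best exponent that such
adaptive choices can achieve. They gave one proof by Strassen's duality and
another, constructive, one in an appendix; see also L.~Ye~\cite[\S5.1]{ye}.
Their theorem is much more general. Under the hypotheses of
Theorem~\ref{main}, however, its stated bound is $\sigma^{n+o(n)}(F)$ rather
than $O(\sigma^n(F))$.

This note gives a direct proof of Theorem~\ref{main}. We write down a bound
on $\LL_2(A^{\otimes n}\otimes R)$ for every rectangle $R$ and check it by
induction on~$n$. No classes, distributions, stages or duality are involved,
and nothing beyond Jensen's inequality is needed. The induction uses only
four numerical consequences of the hypotheses, which we record as
Theorem~\ref{gen}.

The idea of switching between two coverings at a threshold that depends on the
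number of remaining factors comes from~\cite{agp,ser}. The sums $\sigma_x$
below are, up to a change of variable and an additive constant, the
characteristic function of~\cite{ser} and the $\alpha$-volume of~\cite{al}.
Checking a one-step inequality for a potential is the standard drift method
for random walks, see e.g.~\cite{haj}. Our contribution is the particular
potential and the induction~(\ref{ind}).

\section{The synthesis method}

For a covering $E$ that consists of $a_i\times b_i$ rectangles $R_i$, put
\[ \sigma_x(E)=\sum_i \sigma(R_i)\left(\frac{b_i}{a_i}\right)^{x}. \]
Thus $\sigma_0(E)=\sigma(E)$ and $\sigma_{1/2}(E)=\sum_i b_i$.

The notions of~\cite{ser} now read as follows. The {\it characteristic
function} of a covering $F$ is $\chi_F(x)=\sigma_{-x}(F)-\sigma(F)$. The
covering is {\it compact} if $\chi_F(x)<0$ for some $x<0$. Since $\chi_F$ is
convex and $\chi_F(0)=0$, it is then negative precisely on an
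interval\footnote{If $\chi_F$ has no negative root, we put
$\lambda_F=-\infty$. The proof includes this case.} $(\lambda_F,\,0)$.
A covering $G$ is {\it one-sided} if $a_i\ge b_i$ for all its rectangles. Its
coefficient is $\mu_G=\sigma_{1/2}(G)/\sigma(G)\le1$.

\begin{theorem}[Sergeev~\cite{ser}]\label{main}
Suppose that a symmetric $r\times r$ matrix $A$ has a compact $\LL$-covering
$F$ and a compact one-sided $\LL$-covering $G$ such that
\begin{equation}\label{cond}
  1\le\frac{\sigma(G)}{\sigma(F)}<\mu_G^{2\lambda_F}.
\end{equation}
Then $\LL_2(A^{\otimes n})\preceq\sigma^n(F)=N^{\log_r\sigma(F)}$,
where $N=r^n$.
\end{theorem}

We prove it in the following form.

\begin{theorem}\label{gen}
Let $F$ and $G$ be $\LL$-coverings of a symmetric $r\times r$ matrix~$A$.
Suppose that for some $s$ and some $0<\theta\le1/2$,
\begin{equation}\label{hyp}
  \sigma(F)\le s, \qquad \sigma_\theta(F)<s, \qquad
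  \sigma_\theta(G)<s, \qquad \sigma_{1/2}(G)<s.
\end{equation}
Then $\LL_2(A^{\otimes n})\preceq s^n$.
\end{theorem}

\begin{proof}[Theorem~\ref{gen} implies Theorem~\ref{main}]
Take $s=\sigma(F)$. Then $\sigma_\theta(F)<s$ for all $0<\theta<-\lambda_F$.
If $\lambda_F<-1/2$, apply Theorem~\ref{gen} to the pair $F,F$ with
$\theta=1/2$. Otherwise, by~(\ref{cond}), we can take $\theta$ slightly below
$-\lambda_F$ so that $\sigma(G)\mu_G^{2\theta}<s$. The number $\mu_G$ is the
mean of $\sqrt{b_i/a_i}$ over $G$ with weights $\sigma(R_i)/\sigma(G)$, and
$2\theta\le1$. Jensen's inequality and $\mu_G\le1$ give, respectively,
\[ \sigma_\theta(G)\le\sigma(G)\mu_G^{2\theta}<s, \qquad
   \sigma_{1/2}(G)=\sigma(G)\mu_G\le\sigma(G)\mu_G^{2\theta}<s. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gen}]
Fix $0<q<1$ such that the three strict inequalities in~(\ref{hyp}) still hold
with $qs$ in place of $s$. Then fix $B>0$ so large that
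\begin{equation}\label{B}
  \sigma_{1/2}(F)+B\sigma_\theta(F)\le Bqs, \qquad
  \sigma(G)+B\sigma_\theta(G)\le Bqs.
\end{equation}
The potential is the increasing function
\[ \varphi(u)=1+Bu^\theta+\sqrt u, \qquad u>0. \]

{\bf I.} Let $E=F$ if $u\le1$, and $E=G$ if $u>1$. We claim that the
$a_i\times b_i$ rectangles $R_i$ of $E$ satisfy
\begin{equation}\label{step}
  \sum_i\sigma(R_i)\,\varphi(ub_i/a_i)\le s\,\varphi(qu).
\end{equation}
The left side equals
$\sigma(E)+B\sigma_\theta(E)u^\theta+\sigma_{1/2}(E)\sqrt u$.
If $u\le1$, then $\sqrt u\le u^\theta$, so by~(\ref{B}) it is at most
$s+Bqs\,u^\theta$. If $u>1$, then $1\le u^\theta$, so by~(\ref{B}) it is at
most $Bqs\,u^\theta+qs\sqrt u$. Neither bound exceeds $s\,\varphi(qu)$, since
$q\le\sqrt q\le q^\theta$.

{\bf II.} We show by induction on $n$ that for every rectangle $R$,
\begin{equation}\label{ind}
  \LL_2(A^{\otimes n}\otimes R)\le
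  K_n\,s^n\,\sigma(R)\,\varphi\bigl(q^n\rho(R)\bigr),
  \qquad K_n=2\prod_{j=0}^{n-1}\varphi(q^jr).
\end{equation}
For $n=0$ this follows from $w(R)\le2\sigma(R)\sqrt{\rho(R)}$.

Let us pass from $n$ to $n+1$, for an $a\times b$ rectangle $R$. As $A$ is
symmetric, transposing $R$ changes neither side of~(\ref{ind}), so assume
$a\le b$. Put $u=q^n\rho(R)=q^nb/a$, and take the covering $E=\{R_i\}$ from
part~I. The narrowness of $R_i\otimes R$ is either $\rho(R)\,b_i/a_i$ or
$a_ia/(b_ib)$, and the latter is at most~$r$. Since $\varphi$ is increasing
and $\varphi\ge1$, in both cases
\[ \varphi\bigl(q^n\rho(R_i\otimes R)\bigr)\le
   \varphi(q^nr)\,\varphi(ub_i/a_i). \]
Subadditivity, the induction hypothesis and~(\ref{step}) now give
\begin{align*}
  \LL_2(A^{\otimes(n+1)}\otimes R)
  &\le\sum_i\LL_2\bigl(A^{\otimes n}\otimes(R_i\otimes R)\bigr)\\
  &\le K_n\varphi(q^nr)\,s^n\sigma(R)\sum_i\sigma(R_i)\,\varphi(ub_i/a_i)\\
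  &\le K_{n+1}\,s^{n+1}\sigma(R)\,\varphi(qu),
\end{align*}
which is~(\ref{ind}) for $n+1$.

Finally, the numbers $K_n$ are bounded, because
$\varphi(q^jr)=1+O(q^{\theta j})$. For $R=[1]$, inequality~(\ref{ind}) yields
$\LL_2(A^{\otimes n})\le K_n\varphi(1)\,s^n\preceq s^n$.
\end{proof}

The three terms of $\varphi$ have distinct roles. The term $1$ measures
spectral weight, which $F$ keeps under control and $G$ may not. The term
$\sqrt u$ measures the final complexity, which $G$ keeps under control and $F$
may not. Both coverings leave some slack in the middle term. That slack pays
for $\sqrt u$ when $u\le1$, and for $1$ when $u>1$.

Unwinding the induction gives a one-line rule. If $n$ factors remain after the
current one, apply $F$ to a rectangle $R$ when $\rho(R)\le q^{-n}$, and apply
$G$ otherwise; transpose the covering if $R$ has more rows than columns. The
rule lets a rectangle return from $G$ to $F$, a possibility that Sergeev
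mentions after his proof.

\section{Coverings of the Kneser--Sierpinski matrices}

For $N=2^n$, the {\it Kneser--Sierpinski matrix} is $D_N=D_2^{\otimes n}$,
where $D_2=\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$. As
in~\cite{ser}, let $G_t$ be the covering of $D_{2^t}$ by its columns. There
are $\binom tk$ columns with $2^k$ ones, so
\[ \sigma_x(G_t)=\bigl(1+2^{1/2-x}\bigr)^t. \]
This function decreases in $x$, and so the last condition in~(\ref{hyp})
follows from the third. Also, $D_N$ is a submatrix of
$D_{2^t}^{\otimes\lceil n/t\rceil}$. Hence Theorem~\ref{gen} takes the
following shape.

\begin{corol}\label{ks}
Let $F$ be a $\SUM$-covering of $D_{2^t}$, and let $s\ge\sigma(F)$. If
$\sigma_\theta(F)<s$ and $(1+2^{1/2-\theta})^t<s$ for some
$0<\theta\le1/2$, then $\SUM_2(D_N)\preceq N^{(\log_2s)/t}$.
\end{corol}

\begin{pnote}
Take the running example of~\cite{ser}. The covering $F_2$ of $D_4$ consists
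of the first column, the rest of the first row, and two single entries. Thus
$\sigma_x(F_2)=2\cdot4^{-x}+\sqrt3\cdot3^x+2$. For $s=4+\sqrt3>5.73$ and
$\theta=1/4$ we have $\sigma_\theta(F_2)<5.7$ and $\sigma_\theta(G_2)<4.8$,
whence $\SUM_2(D_N)\preceq N^{1.26}$. In the proof above one may take
$q=0.997$ and $B=300$.
\end{pnote}

Sergeev~\cite[\S3]{ser} constructs a compact $\SUM$-covering $F_{15}$ of
$D_{2^{15}}$ with $\sigma(F_{15})<442412$ and $\lambda_{F_{15}}<-0.04$; we
quote these two numerical facts from his note. Since
$(1+2^{0.46})^{15}<435000$, Corollary~\ref{ks} applies with $s=442412$ and
$\theta=0.04$. It recovers his bound
\[ \SUM_2(D_N)\preceq N^{1.251}. \]
Smaller exponents have since been reached with other constructions: $1.2495$
in~\cite{al}, and $1.199$ in~\cite{ye}.

\begin{thebibliography}{9}

\bibitem{agp} J.~Alman, Y.~Guan, A.~Padaki. Smaller low-depth circuits for
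Kronecker powers. Proc. SODA 2023. arXiv:2211.05217.

\bibitem{al} J.~Alman, B.~Li. Kronecker powers, orthogonal vectors, and the
asymptotic spectrum. Proc. FOCS 2025. arXiv:2509.14489.

\bibitem{haj} B.~Hajek. Hitting-time and occupation-time bounds implied by
drift analysis with applications. Advances in Applied Probability. 1982.
14(3), 502--525.

\bibitem{js} S.~Jukna, I.~Sergeev. Complexity of linear boolean operators.
Foundations and Trends in Theoretical Computer Science. 2013. 9(1), 1--123.

\bibitem{ser} I.~S.~Sergeev. Notes on the complexity of coverings for
Kronecker powers of symmetric matrices. 2022. arXiv:2212.01776.

\bibitem{ye} L.~Ye. New perspectives on depth-2 linear circuits. 2026.
arXiv:2612.05835.

\end{thebibliography}

\end{document}
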